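# A Binary One-Dependent Process with No Short-Range Latent Variable Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of random variables is one-dependent if deleting any one of them separates the rest into two independent parts. The usual source of this pattern is a row of independent hidden causes, each acting on a few neighboring variables. One-dependent processes that are not block factors of independent variables have been known since 1993, but the known examples use more than two symbols. In this paper, we settle the binary case. We specify a process through the Möbius parameters of a bidirected chain, and evaluate its Möbius transform in closed form. We show that every latent variable causal model for $n$ consecutive variables of this process has, in its latent projection, an edge of length $\Omega(n)$. This order is optimal, and it holds for arbitrary latent state spaces and mechanisms. We also give binary one-dependent processes of every density that are not block factors.

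## 1 Introduction

When dependence is confined to nearby variables, it is natural to look for an explanation by nearby causes. For stationary sequences, the question of whether one always exists goes back to Ibragimov and Linnik in 1965: is every finitely dependent process a *block factor*, that is, a sliding-window function of i.i.d. variables? Accounts of the problem appear in [7], [12], [6].

Aaronson, Gilat, Keane and de Valk [2] found binary one-dependent processes for which a window of length two is not enough. Burton, Goulet and Meester [5] ruled out windows of every length, using a larger alphabet. Holroyd and Liggett [12] did the same with a one-dependent proper 4-coloring. Their results also give binary examples, but with an unspecified range of dependence.

To our knowledge, the smallest case, with two symbols and dependence range one, has remained open. Several results suggest that it might be different. One-dependent renewal processes are block factors [1], as are one-dependent trigonometric determinantal processes [4]. So are all the binary processes obtained by merging colors in the 4-coloring [12].

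We answer the question in a setting considered by Shpitser, Richardson and Robins [17]. They represent a binary mixed graph model by Möbius parameters, and eliminate variables by a recursion on these parameters that never refers to a latent variable. Their closing discussion compares the bidirected chain with a chain of latent causes, and notes that the latter can be the more economical description. We construct a distribution for which the comparison goes the other way. Its parameters, the probabilities of $k$ consecutive zeros, are

$$q_k=\frac{(k^2+2k+5)\,2^k}{5^{k+1}}. \tag{1}$$

Elimination for this distribution carries three numbers along the chain. Yet any causal model for it must link variables separated by a constant fraction of the whole chain. The same proof shows that a hidden Markov model needs exponentially many states.

Two earlier quantitative separations are related. Le Gall, Nishimura and Rosmanis [14] proved a linear lower bound for local sampling by an argument that relies on a cycle in the network. Glasser et al. [10] separated squared products of $2\times2$ matrices from hidden Markov models, with a linear bound on the number of states.

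Section 2 defines the models and reviews the Möbius parameterization. Section 3 constructs the process. Section 4 shows that its probabilities encode compositions of affine maps. Section 5 derives the lower bound and treats arbitrary densities, and Section 6 discusses the scope of the results.

## 2 Notation and Basic Concepts

A *word* is a finite binary string. A stationary process $(Y_i)_{i\in\mathbb Z}$ is *one-dependent* if $(Y_i)_{i<0}$ is independent of $(Y_i)_{i>0}$. For a matrix $A$, we write $\|A\|^2$ for the sum of its squared entries. Logarithms are natural. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants, which may change from line to line.

### 2.1 Causal Models and Their Reach

A *causal model* for $Y_1,\dots,Y_n$ is a directed acyclic graph on these nodes and finitely many latent nodes. Each node is a measurable function of its parents and an independent error. Latent state spaces are unrestricted.

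The *latent projection* has an edge $Y_i\to Y_j$ when a directed path runs from $Y_i$ to $Y_j$ with all intermediate nodes latent. It has an edge $Y_i\leftrightarrow Y_j$ when some latent node has such paths to both.

**Definition 1 (reach)** *A causal model has reach at most $r$, where $r\ge1$ is an integer, if $|i-j|\le r$ whenever $Y_i$ and $Y_j$ are adjacent in its latent projection.*

Substitute out the latent nodes of such a model. Two observed nodes whose equations share an error are then joined by a bidirected edge. Let $U_j$ collect the errors whose first appearance is in the equation for $Y_j$. The $U_j$ are independent, and

$$Y_i=f_i(Y_{Pa(i)},U_{i-r},\dots,U_i),\qquad Pa(i)\subseteq[i-r,i+r], \tag{2}$$

with indices outside $[1,n]$ omitted. By acyclicity, $Y=x$ holds exactly when all $n$ equations hold with $x$ substituted for $Y$.

A *block factor* is a process of the form $Y_i=f(U_{i-r},\dots,U_i)$, with a single function $f$ and i.i.d. variables $U_i$. Its finite marginals have causal models of reach at most $r$.

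### 2.2 The Möbius Parameterization of a Chain

In the graph $Y_1\leftrightarrow\cdots\leftrightarrow Y_n$, the intrinsic sets of [17] are the intervals. Each carries one parameter, the probability that all its variables are zero. Under stationarity this depends only on the length of the interval. The generalized Möbius transform of a sequence $q_0=1,q_1,q_2,\dots$ is then

$$p(x)=\sum_{Z(x)\subseteq B\subseteq\{1,\dots,n\}}(-1)^{|B\setminus Z(x)|}\prod_{I}q_{|I|}.$$

Here $Z(x)$ is the set of positions where $x$ is zero, and $I$ ranges over the maximal intervals of $B$. This special case of the parameterization predates [17]; see [2], [3], [9]. On a chain, the subtraction step of the fast transform in [17] takes the following form.

**Lemma 1** *The transform $p$ is the unique function on words with $p(0^k)=q_k$ for all $k\ge0$ and*

$$p(v1w)=p(v)p(w)-p(v0w) \tag{3}$$

*for all words $v,w$. If $p\ge0$, it gives the finite marginals of a stationary one-dependent process.*

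*Proof:* In the sum for $p(v1w)$, the sets $B$ that omit the displayed position contribute $p(v)p(w)$. The others contribute $-p(v0w)$. Uniqueness follows by induction on the number of ones.

Taking $v$ or $w$ empty in (3) gives consistency of the marginals, so Kolmogorov's theorem applies when $p\ge0$. The general case of (3) is one-dependence. □

## 3 A Closed Form for the Möbius Transform

The difficulty in using Lemma 1 is to keep the result of every subtraction nonnegative. We choose parameters for which each result is a sum of squares. Let

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

**Theorem 1** *Let $G$ be a nonzero real $2\times2$ matrix, and let $q_k=\|G^{k+1}\|^2/\|G\|^{2k+2}$. The Möbius transform of these parameters is*

$$p(x_1\cdots x_n)=\frac{\|GJ^{x_1}GJ^{x_2}\cdots GJ^{x_n}G\|^2}{\|G\|^{2n+2}}. \tag{4}$$

*In particular, they define a stationary one-dependent process.*

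*Proof:* Every symmetric $2\times2$ matrix $\Sigma$ satisfies $\Sigma+J\Sigma J^{\top}=(\operatorname{tr}\Sigma)I$. Taking $\Sigma=BB^{\top}$ gives

$$\|AB\|^2+\|AJB\|^2=\|A\|^2\|B\|^2$$

for all real $2\times2$ matrices $A,B$. Hence the right side of (4) satisfies (3). It also has the required values on the words $0^k$, so Lemma 1 applies. □

Measures given by squared norms of matrix products go back at least to Kusuoka [13], and operator representations of one-dependent processes are developed in [7]. It is the pairing of $G$ with $GJ$ that makes (4) one-dependent.

If $H$ is the matrix product for a prefix of $x$, the rest of the computation needs only the three distinct entries of $H^{\top}H$. Thus $p(x)$ can be evaluated in $O(n)$ arithmetic operations.

**Definition 2** *Let $P$ be the distribution given by Theorem 1 for*

$$G=\begin{pmatrix}1&1/\sqrt2\\0&1\end{pmatrix}.$$

Here $\|G^k\|^2=2+k^2/2$, so the parameters of $P$ are those in (1). Every real $2\times2$ matrix of determinant one has squared norm at least two. Therefore

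$$P(x)\ge2\,(2/5)^{n+1}\qquad\text{for all }x\in\{0,1\}^n. \tag{5}$$

## 4 Encoding Affine Maps by Words

We now find words whose probability measures how far a composition of affine maps misses a target. In this section, matrices have determinant one and are identified up to sign. Put

$$T(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad L(s)=\begin{pmatrix}1&0\\s&1\end{pmatrix},\qquad D=\begin{pmatrix}\sqrt2&0\\0&1/\sqrt2\end{pmatrix},\qquad Q=DJ.$$

Define $\pi(0)=T(1)$ and $\pi(1)=T(1)Q$, and extend $\pi$ multiplicatively to words. We say that $w$ *represents* $\pi(w)$.

Conjugation by $D^{1/2}$ takes $G$ to $T(1)$ and $J$ to $Q$. So (4) gives, for words of length $n$,

$$C^{-1}\|\pi(x)\|^2\le(5/2)^nP(x)\le C\|\pi(x)\|^2. \tag{6}$$

### 4.1 Short Words

**Lemma 2** *The matrices $J$, $D$ and their inverses are represented by words. The identity is represented by a word of every sufficiently large length. If $m\ge1$ and $s$ is a multiple of $2^{-m}$ with $|s|\le2^{20}$, then $T(s)$ and $L(s)$ are represented by words of length $O(m)$.*

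*Proof:* The matrix $\pi(01)=T(2)Q$ has trace $\sqrt2$, so its fourth power is $-I$. Thus $(01)^4$ and $(10)^4$ represent the identity. Each letter therefore has an inverse word of length seven, and each word $w$ has an inverse word $\bar w$ of length $7|w|$.

The represented matrices consequently form a group containing $T(1)$ and $Q$. It also contains

$$L(1)=QT(-2)Q^{-1},\qquad J=T(-1)L(1)T(-1),\qquad D=QJ^{-1}.$$

We have $DT(s)D^{-1}=T(2s)$. If $d$ represents $D$, then $d\,0\,\bar d\,\overline{00}$ represents the identity and has odd length $8|d|+15$. Combining it with the identity word of length eight gives all sufficiently large lengths.

The same relation, applied along the binary expansion of an integer $k$, represents $T(k)$ by a word of length $O(\log(2+|k|))$. Finally, $T(k2^{-m})=D^{-m}T(k)D^m$ and $L(s)=JT(-s)J^{-1}$. □

For $(a,b)\in[1,2]^2$, the affine map $g(y)=ay+b$ has the matrix

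$$\hat g=\begin{pmatrix}\sqrt a&b/\sqrt a\\0&1/\sqrt a\end{pmatrix}=T(b)\,T(\sqrt a)\,L(-1/\sqrt a)\,T(\sqrt a)\,J.$$

We identify $g$ with $(a,b)$. Let $\tilde g$ be the matrix obtained by rounding the four arguments on the right down to multiples of $2^{-m}$. Then $\tilde g=\hat g+O(2^{-m})$, and $\tilde g$ is represented by a word of length $O(m)$. For a real number $s$, we write $\tilde s$ for the same rounding.

### 4.2 Test Words

Let $n$ be large. Put $\ell=\lfloor n/39\rfloor$ and $m=\lfloor\ell/C_0\rfloor$, where $C_0$ is a sufficiently large absolute constant. Divide the $n$ positions into 39 consecutive stretches, the first 38 of length $\ell$. Call the 20 odd-numbered stretches *segments*, and the other 19 *gaps*. Fill each gap with a fixed word representing the identity.

**Definition 3 (test words)** *For $\xi\in[0,1]$, $g_1,\dots,g_{18}\in[1,2]^2$ and $\eta\in[0,2^{20}]$, the test word $x(\xi,g_1,\dots,g_{18},\eta)$ has segments representing, from left to right,*

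$$D^mT(-\tilde\eta),\quad\tilde g_{18},\quad\dots,\quad\tilde g_1,\quad T(\tilde\xi)D^{-m}.$$

By Lemma 2, each of these matrices has a word of exactly the required length, and we fix one such word for each matrix. Every segment depends only on its own parameter. The test words therefore form a finite product set $\mathcal X$ with 20 factors.

**Lemma 3** *Write $g=g_{18}\circ\cdots\circ g_1$. For large $n$, every test word $x$ satisfies:*

*(i) $(5/2)^nP(x)\le C4^m$;*

*(ii) $(5/2)^nP(x)\le C$ if $\eta=g(\xi)$;*

*(iii) $(5/2)^nP(x)\ge2^m/C$ if $\eta=g(\xi+2^{-m/2})$.*

*Proof:* Let $a\in[1,2^{18}]$ be the slope of $g$. The matrix

$$W=T(-\eta)\hat g_{18}\cdots\hat g_1T(\xi)$$

has bounded entries, and its upper right entry is $(g(\xi)-\eta)/\sqrt a$. It is a product of a bounded number of bounded matrices, so rounding changes it by $O(2^{-m})$.

Conjugation by $D^m$ multiplies the upper right entry by $2^m$, multiplies the lower left entry by $2^{-m}$, and fixes the diagonal. Hence

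$$\|\pi(x)\|=2^m|g(\xi)-\eta|/\sqrt a+O(1).$$

All three claims follow from (6). In (iii), the leading term is $2^{m/2}\sqrt a$. □

Since $g$ maps $[0,2]$ into $[0,2^{20}]$, the values of $\eta$ in (ii) and (iii) are allowed.

## 5 A Lower Bound on Reach

We first show that a model of short reach is, on the test words, close to a combination of product sets with small total weight. We then show that no product set can distinguish well between cases (ii) and (iii) of Lemma 3. This outline follows the corruption method of communication complexity [15]. The use of mixing in a noncommutative group is in the spirit of [11].

### 5.1 Covers by Boxes

A *box* is a subset of $\mathcal X$ that is a product of subsets of its 20 factors.

**Definition 4 (cover)** *A cover of a positive distribution $P'$ is a family of weights $w_R\ge0$ on boxes such that*

$$\tfrac12P'(x)\le\sum_{R\ni x}w_R\le P'(x)\qquad\text{for all }x\in\mathcal X.$$

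*Its cost is $\sum_Rw_R/p^*$, where $p^*=\max_{x\in\mathcal X}P'(x)$.*

Write $x^{(j)}$ for the $j$th segment of $x$. Any product of nonnegative functions of the segments is a combination of indicators of boxes, since

$$\prod_{j=1}^{20}k_j(x^{(j)})=\int_{[0,\infty)^{20}}\prod_{j=1}^{20}\mathbf 1\{k_j(x^{(j)})>s_j\}\,ds. \tag{7}$$

**Lemma 4** *Let $n$ be large. Suppose $P'$ has a causal model of reach at most $r\le\ell/3$, and $P'\ge e^{-2n}$ on $\mathcal X$. Then $P'$ has a cover of cost at most $e^{500r}(1+2n)^{19}$.*

*Proof:* Use the representation (2), and put $N=\lfloor\ell/r\rfloor-1\ge\ell/(3r)$. In a gap occupying positions $h+1,\dots,h+\ell$, place the $i$th cut after position $c=h+ir$, for $1\le i\le N$. Associate with it the window $(U_{c-r+1},\dots,U_c)$. Let $Z_i$ consist of the $i$th windows of all 19 gaps. The variables $Z_1,\dots,Z_N$ are independent.

Equations on opposite sides of a cut share only the errors in its window. The observed values within distance $r$ of the cut lie in the gap, and so are fixed. Consequently, for $x\in\mathcal X$,

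$$P'(x\mid Z_i=z)=\prod_{j=1}^{20}k_j(x^{(j)};i,z),\qquad0\le k_j\le1. \tag{8}$$

Here $k_j$ is the conditional probability that the equations in the $j$th piece cut out of the chain all hold.

Fix $x$. Given $Y=x$, the variable $Z_i$ has density

$$\delta_i(z)=P'(x\mid Z_i=z)/P'(x)$$

with respect to its unconditional law. The conditional law of all the errors has relative entropy $\log(1/P'(x))\le2n$ with respect to their unconditional law. Relative entropy with respect to a product measure is at least the sum of the relative entropies of disjoint marginals. Thus

$$\sum_{i=1}^NE[\log\delta_i(Z_i)\mid Y=x]\le2n.$$

The negative part of each logarithm has conditional expectation at most one, because $y\log(1/y)\le1$ on $[0,1]$. Markov's inequality now shows that, with $i$ uniform and conditionally on $Y=x$, the event

$$\log\delta_i(Z_i)\le2(2n/N+1)$$

has probability at least $1/2$. Since $n\le40\ell$, the right side is at most $500r$. With $v=e^{500r}p^*$, we obtain

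$$\frac1N\sum_{i=1}^NE\Big[P'(x\mid Z_i)\,\mathbf 1\{P'(x\mid Z_i)\le v\}\Big]\ge\tfrac12P'(x). \tag{9}$$

Apply (7) to (8), retaining only those $s\in[0,1]^{20}$ with $\prod_js_j\le v$. The retained integral never exceeds $P'(x\mid Z_i=z)$, and equals it whenever that probability is at most $v$. By (9), averaging over $i$ and $z$ gives a cover.

Its total weight is at most the volume of the retained set. For $v\le1$, this volume is

$$v\sum_{k=0}^{19}\frac{\log^k(1/v)}{k!}\le v(1+2n)^{19}.$$

For $v>1$ the volume is one, and the same bound holds. □

**Lemma 5** *If a positive distribution $P'$ comes from a hidden Markov model with at most $d$ hidden states per position, then it has a cover of cost at most $d^{19}$. The transitions and emissions may depend on position.*

*Proof:* Fix the hidden state at one position in each gap. The joint probability of these states and $x$ is a product of nonnegative functions of the segments. Its maximum over $\mathcal X$ is the product of their maxima, and is at most $p^*$. By (7), it is a combination of boxes with total weight at most $p^*$. Sum over the at most $d^{19}$ choices of states. □

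### 5.2 Smoothing by Affine Maps

For a measurable set $A\subseteq[1,2]^2$, define

$$(S_Af)(y)=\int_Af(ay+b)\,da\,db.$$

The next estimate is a form of the familiar smoothing property of the Radon transform. Its constant does not depend on $A$.

**Lemma 6** *For $f\in L^2(\mathbb R)$ and $t>0$,*

$$\|S_Af(\cdot+t)-S_Af\|_2\le15\,t^{1/3}\|f\|_2.$$

*Proof:* Use the Fourier convention $f(y)=\int\hat f(\omega)e^{2\pi i\omega y}d\omega$. Put $\Lambda=t^{-2/3}$, and write $f=f_0+f_1$, where $f_0$ contains the frequencies $|\omega|\le\Lambda$.

For $a\in[1,2]$, Plancherel's theorem gives

$$\|f_0(\cdot+at)-f_0\|_2\le4\pi t\Lambda\|f\|_2.$$

The substitution $y\mapsto ay+b$ does not increase the $L^2$ norm. By Minkowski's inequality, $f_0$ contributes at most $4\pi t^{1/3}\|f\|_2$.

For $f_1$, set $\chi(\nu,\omega)=\int_Ae^{2\pi i(\nu a+\omega b)}da\,db$, so that $\iint|\chi|^2\le1$. For fixed $y$, the image of Lebesgue measure on $A$ under $(a,b)\mapsto ay+b$ has a bounded, compactly supported density. Parseval's identity therefore gives

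$$S_Af_1(y)=\int_{|\omega|>\Lambda}\hat f(\omega)\chi(\omega y,\omega)\,d\omega.$$

By Cauchy–Schwarz and the substitution $\nu=\omega y$,

$$\|S_Af_1\|_2^2\le\|f\|_2^2\int_{|\omega|>\Lambda}\frac1{|\omega|}\int|\chi(\nu,\omega)|^2\,d\nu\,d\omega\le\frac{\|f\|_2^2}{\Lambda}.$$

So $f_1$ contributes at most $2t^{1/3}\|f\|_2$, and $4\pi+2<15$. □

Iterating this estimate limits how quickly a nonnegative function can grow away from a point where it is small.

**Lemma 7** *Let $0\le h_0\le1$ be supported in $[0,2^{20}]$. For $0\le k\le9$, let $h$ be obtained from $h_0$ by applying any $2k$ operators of the form $S_A$. There is an absolute constant $C_k'$ such that*

$$h(y+t)\le k\,h(y)+C_k'\,t^{k/3}\qquad\text{for all }y\in\mathbb R,\ t>0.$$

*Proof:* All the functions obtained take values in $[0,1]$ and are supported in $[-2^{21},2^{21}]$. The case $k=0$ holds with $C_0'=1$.

Suppose the claim holds for $h$, and let $h'=S_{A'}h$ and $h''=S_Ah'$. Fix $t>0$, and define

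$$\beta=C_k'(4t)^{k/3},\qquad f=\min(h,\beta).$$

For $0<s\le4t$,

$$h(y+s)\le k\,h(y)+f(y+s).$$

This is immediate if $h(y+s)\le\beta$, and otherwise it follows from the induction hypothesis.

Apply $S_{A'}$, and put $\psi=S_{A'}f\le h'$. All slopes are at most two, so for $0<s\le2t$,

$$h'(y+s)\le k\,h'(y)+\psi(y+s)\le(k+1)h'(y)+e_s(y),$$

where $e_s(y)=|\psi(y+s)-\psi(y)|$. Since $\|f\|_2\le2^{11}\beta$, Lemma 6 gives $\|e_s\|_2\le C_{k+1}'t^{(k+1)/3}$ for a suitable constant. Applying $S_A$ yields

$$h''(y+t)\le(k+1)h''(y)+\int_1^2\!\int_1^2e_{at}(ay+b)\,db\,da.$$

The inner integral is at most $\|e_{at}\|_2$, which completes the induction. □

For $t\in[0,1]$, let $\mu_t$ be the law of the test word obtained by choosing $\xi,g_1,\dots,g_{18}$ independently and uniformly, and setting $\eta=g(\xi+t)$.

**Lemma 8** *Every box $R$ satisfies $\mu_t(R)\le9\mu_0(R)+Ct^3$.*

*Proof:* Membership in $R$ amounts to conditions $\xi\in A_0$, $g_j\in A_j$ for $1\le j\le18$, and $\eta\in A_{19}$, for some measurable sets $A_j$. Hence

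$$\mu_t(R)=\int_{A_0}\big(S_{A_1}\cdots S_{A_{18}}\mathbf 1_{A_{19}}\big)(\xi+t)\,d\xi.$$

Apply Lemma 7 with $k=9$. □

### 5.3 The Main Theorem

The probabilities of the test words grow quadratically with the offset $t$, while Lemma 8 allows each box only a cubic excess. A cover must make up the difference in its total weight.

**Theorem 2** *There is $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $P'$ be a distribution on $\{0,1\}^n$ with*

$$e^{-\gamma n}P(x)\le P'(x)\le e^{\gamma n}P(x)\qquad\text{for all }x.$$

*Then every causal model for $P'$ has reach at least $\gamma n$, and every hidden Markov model for $P'$ has at least $e^{\gamma n}$ states.*

*Proof:* Recall that $m$ grows linearly in $n$. Take $\gamma\le1/2$ small enough that $e^{\gamma n}\le2^{m/8}$ for large $n$. By (5), $P'\ge e^{-2n}$.

Consider any cover of $P'$, with total weight $w$, and put $t=2^{-m/2}$. Definition 4 and Lemma 8 give

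$$E_{\mu_t}P'\le2\sum_Rw_R\,\mu_t(R)\le18\,E_{\mu_0}P'+Ct^3w. \tag{10}$$

By Lemma 3,

$$E_{\mu_t}P'\ge C^{-1}(2/5)^n2^{7m/8},\qquad E_{\mu_0}P'\le C(2/5)^n2^{m/8},\qquad p^*\le C(2/5)^n2^{17m/8}.$$

For large $n$, the first term on the right of (10) is at most half the left side. Therefore $w\ge C^{-1}(2/5)^n2^{19m/8}$, and the cover has cost at least $2^{m/4}/C$.

For a causal model of reach $r$, either $r>\ell/3$, or Lemma 4 gives

$$e^{500r}(1+2n)^{19}\ge2^{m/4}/C.$$

In both cases $r=\Omega(n)$. For a hidden Markov model with $d$ states, Lemma 5 gives $d^{19}\ge2^{m/4}/C$. Decreasing $\gamma$ if necessary proves both claims. □

Every distribution on $\{0,1\}^n$ has a causal model of reach at most $n$, and a hidden Markov model with $2^n$ states. Both bounds are therefore optimal up to the value of $\gamma$.

**Corollary 1** *The stationary binary one-dependent process with parameters (1) is not a block factor, for any window length.*

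Spinka [18] showed that finitely dependent processes on $\mathbb Z$ are *finitary* factors of i.i.d. variables. In such a representation, $Y_0$ is determined by the variables within a random distance $\varrho$, and the event $\{\varrho\le k\}$ depends only on those within distance $k$. Theorem 2 limits the tail of $\varrho$.

**Corollary 2** *In every finitary representation of $P$, we have $\Pr(\varrho>k)\ge e^{-Ck}$ for all sufficiently large $k$.*

*Proof:* Output zero wherever the radius exceeds $k$. This gives a block factor of reach at most $2k$. Its law $P'$ on $n=\lfloor2k/\gamma\rfloor+1$ positions satisfies $|P'(x)-P(x)|\le n\Pr(\varrho>k)$.

If this bound were at most $(2/5)^{n+1}$, then (5) would place $P'/P$ in $[1/2,3/2]$, contradicting Theorem 2. □

### 5.4 Examples of Every Density

The process $P$ has $\Pr(Y_0=0)=16/25$. Other choices of $G$ show that the failure to be a block factor does not depend on this value. The argument adapts the irrational-rotation obstruction for finite hidden Markov models [8].

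We use the following consequence of Perron–Frobenius theory [16, Chapter V, §4]. *If a compact operator on an $L^2$ space preserves nonnegative functions and has spectral radius $\sigma>0$, then every point of its spectrum of modulus $\sigma$ is $\sigma$ times a root of unity.*

**Theorem 3** *For every $\alpha\in(0,1)$, there is a stationary binary one-dependent process with $\Pr(Y_0=0)=\alpha$ that is not a block factor. For $\alpha=1/2$ and any $\epsilon>0$, it can be chosen so that the conditional probability of each symbol, given any preceding word, is within $\epsilon$ of $1/2$.*

*Proof:* Choose $\theta\in(0,\pi/4)$ with $\theta/\pi$ irrational, and $\lambda>1$. Apply Theorem 1 to

$$G=\begin{pmatrix}\cos\theta&-\lambda\sin\theta\\\lambda^{-1}\sin\theta&\cos\theta\end{pmatrix}.$$

With $\kappa=(\lambda-\lambda^{-1})^2$ and $y=\kappa\sin^2\theta$, we get

$$q_k=\frac{2+\kappa\sin^2((k+1)\theta)}{(2+y)^{k+1}},\qquad q_1=\frac{2+4y\cos^2\theta}{(2+y)^2}. \tag{11}$$

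We have $q_1=1/2$ at $y=4\cos2\theta>0$, and $q_1\to0$ as $y\to\infty$. This gives every $\alpha\le1/2$. Exchanging the symbols gives the rest.

By (4), the conditional probability of the next symbol lies between the squared singular values of $G/\|G\|$. With $y=4\cos2\theta$, both tend to $1/2$ as $\theta\to\pi/4$.

Suppose now that $Y_i=f(U_{i-r},\dots,U_i)$, with $r\ge1$. For $r$-tuples $z,z'$, let $K(z,z')$ indicate that $f$ vanishes on all $r$ windows of the concatenation $zz'$. This kernel defines a Hilbert–Schmidt operator that preserves nonnegative functions, and $q_{jr}=\langle1,K^j1\rangle$.

Since $K\le1$, the kernel of $K^{j+2}$ is bounded by $q_{jr}$. The operator norm of $K^{j+2}$ thus lies between $q_{(j+2)r}$ and $q_{jr}$. By (11), the spectral radius is $\sigma=(2+y)^{-r}$.

For $|\zeta|<1/\sigma$,

$$\langle1,(I-\zeta K)^{-1}1\rangle=\sum_{j\ge0}q_{jr}\zeta^j.$$

By (11), the right side has a pole at $\zeta=e^{-2ir\theta}/\sigma$. So $\sigma e^{2ir\theta}$ belongs to the spectrum of $K$. This is impossible, because $e^{2ir\theta}$ is not a root of unity. □

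## 6 Discussion

We have shown that finitely dependent processes can fail to be block factors with the smallest possible alphabet and the smallest nontrivial range of dependence. For the process (1), the failure persists when mechanisms vary with position and observed variables act on one another, unless some edge spans a constant fraction of the chain.

The example also bears on the choice of representation for inference. Its Möbius parameters are given by a one-line formula, and elimination evaluates any of its probabilities in linear time. A hidden Markov model of the same distribution needs exponentially many states.

Theorem 2 concerns relative error in the probabilities of individual words, and the test words are rare. We make no claim about approximation in total variation. We have also proved the linear bound only for the process (1). Whether it holds for the unbiased processes of Theorem 3 remains open.
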